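# The Price of Persistent Excitation in Visual-Inertial Odometry from the Velocity Direction: A Sharp Small-Noise Law for Level Flight

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the persistent excitation required by optical flow-based visual-inertial odometry can be reduced in straight and level flight. The vehicle starts from a known state and can command its IMU readings. Its only other measurement is the direction of its velocity, and all sensors carry white noise proportional to a small parameter $\varepsilon$. We prove an asymptotic lower bound on the speed error in terms of the excitation, valid for every bounded causal feedback law. On horizons $T=\varepsilon^{-p}$ with $2/7<p<6/7$, the least mean quadratic cost of velocity error and acceleration is $(C+o(1))\varepsilon^{8/7}$, with $C$ in closed form. A vertical sinusoidal maneuver and a velocity–gravity observer with explicit periodic gains attain it. Level flight is singular: on any fixed climbing or descending course, and for $p<2/3$, a cost $O(\varepsilon^2T)=o(\varepsilon^{8/7})$ is achieved without a maneuver.

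## I. Introduction

Visual-inertial odometry (VIO) with one camera recovers metric speed only if the vehicle accelerates [1], [2]. This is especially clear when the camera is used through its optical flow, which gives the direction of the velocity but not its norm. Bouazza, Berkane, Hua and Hamel [3] fuse this direction with IMU data in a Riccati observer, following [4]. They prove global exponential convergence of the body-frame velocity and gravity estimates when the inertial velocity direction is persistently exciting. A later design uses individual flow constraints and comes with a necessary and sufficient condition for uniform observability [5].

The theorems of [3], [5] concern exact measurements, for which any positive excitation suffices. With noise, weak excitation gives a poor speed estimate, while strong excitation spoils the intended motion. The questions are then how much excitation is needed, in which direction, and at which frequency.

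Earlier work answers parts of these questions. Hailu et al. [6] compute the Fisher information that a prescribed trajectory carries about a constant scale factor. The active sensing literature shows that oscillations restore observability [7], proves for certain systems that no output feedback can stabilize an equilibrium [8], and studies oscillations in attitude control by optical flow [9]. The conflict between probing and regulation is the dual control problem [10]. Information inequalities give regret lower bounds for constant unknown parameters [11], and a sharp constant is known for a constant scalar gain [12]. To our knowledge, neither the order nor the constant of the optimal cost is known for VIO, where the speed error is driven by a drifting error in the gravity direction.

This paper obtains both for the measurement model of [3], with small white noise, no magnetometer, and the idealizations stated in Section III. Let $\mathcal S$ be the mean-square speed error, and let $\mathcal E$ measure lateral velocity and acceleration. The contributions are as follows.

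1. If $\mathcal E\le\beta$, with $\varepsilon^2\ll\beta\ll1$ and $T\gg\beta^{-1/4}$, then $\mathcal S\ge(K-o(1))\varepsilon^2\beta^{-3/4}$ for an explicit $K$. The same bound holds for the error of any observer, provided the vehicle stays near its cruise speed. The excitation may depend on past measurements.
2. At the scale $\beta\asymp\varepsilon^{8/7}$, and for $T=\varepsilon^{-p}$ with $2/7<p<6/7$, a vertical oscillation attains the constant $K$. This determines the optimal value of $\mathcal S+\mathcal E$ to leading order.
3. For $2/7<p<2/3$, level courses are the only straight courses with a cost of this order.

The lower bound uses the path-perturbation idea of Bobrovsky and Zakai [13]. Its new ingredient is a perturbation of attitude and velocity that follows the realized maneuver and whose information is bounded, with the best constant, by the cost of that maneuver. The observer uses a filtered regressor, as in Zhang's adaptive observer [14].

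Section II gives notation and an information inequality, and Section III states the problem. Section IV proves the lower bound. Section V constructs the matching observer and maneuver. Section VI evaluates the formulas, and Section VII concludes.

## II. Preliminaries

### A. Mathematical notation

The canonical basis of $\mathbb R^3$ is $e_1,e_2,e_3$, and $x^\times y=x\times y$. For a unit vector $e$, let $\pi_e=I_3-ee^\top$, and write $x_\perp=\pi_{e_1}x$. Set $\eta(x)=x/|x|$ and $\eta(0)=0$. For nonzero $x,x'$,

$$|\eta(x)-\eta(x')|\le |x-x'|/\sqrt{|x||x'|}.\tag{1}$$

Limits are taken as $\varepsilon\to0$ unless stated otherwise. The symbols $O_P$ and $o_P$ denote orders in probability.

For a process $X$ on a given time interval and a deterministic $x>0$, we write $X\prec x$, or $X=O_\prec(x)$, if

$$\mathbb P\big(\sup|X|>\varepsilon^{-c}x\big)=O(\varepsilon^n)\quad\text{for all }c,n>0 .$$

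We use the following standard Gaussian maximal bound. Let $X$ be a continuous centered Gaussian process on an interval of length at most $\varepsilon^{-C}$, with $\mathbb E|X(t)-X(s)|^2\le\varepsilon^{-C}|t-s|$. If $\sup_t\mathbb E|X(t)|^2=O(x^2)$ and $x$ is a power of $\varepsilon$, then $X\prec x$.

### B. An information inequality

The next lemma is a stopped form of the Donsker–Varadhan entropy inequality. Stopping is needed because rare passages near zero velocity can carry a very large amount of information.

**Lemma 1.** Let $B$ be a vector Brownian motion and $\gamma$ a progressive process such that

$$L_s=\exp\Big(-\int_0^s\gamma^\top dB-\tfrac12\int_0^s|\gamma|^2\Big)$$

is a martingale on $[0,t]$. Put $\mathcal I=\int_0^t|\gamma|^2$. Let $Z,Z^\sharp$ be real $\mathcal F_t$-measurable variables such that the law of $Z^\sharp$ under $L_t\mathbb P$ is the law of $Z$ under $\mathbb P$. Let $G$ be the projection of $\mathbb R$ onto $[-M,M]$. Then, for all $c>0$,

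$$c\,\mathbb E[G(Z^\sharp)-G(Z)]\le\big(\tfrac12+2cM\big)\mathbb E[\mathcal I\wedge1]+\tfrac12c^2e^{cM}\,\mathbb EZ^2.\tag{2}$$

*Proof.* Let $\rho$ be the first time at which $\int_0^s|\gamma|^2=1$, or $t$ if there is none. Define $F=cG(Z^\sharp)$ on $\{\mathcal I<1\}$ and $F=-cM$ elsewhere. Then $F$ is $\mathcal F_\rho$-measurable and $F\le cG(Z^\sharp)$, so

$$\mathbb E[L_\rho e^F]=\mathbb E[L_te^F]\le\mathbb Ee^{cG(Z)}.$$

Since $\mathbb E\log L_\rho=-\frac12\mathbb E[\mathcal I\wedge1]$, Jensen's inequality gives

$$\mathbb EF-\tfrac12\mathbb E[\mathcal I\wedge1]\le\log\mathbb Ee^{cG(Z)}\le c\,\mathbb EG(Z)+\tfrac12c^2e^{cM}\mathbb EZ^2 .$$

Finally, $\mathbb EF\ge c\,\mathbb EG(Z^\sharp)-2cM\,\mathbb P(\mathcal I\ge1)$ and $\mathbb P(\mathcal I\ge1)\le\mathbb E[\mathcal I\wedge1]$. ∎

## III. Problem Description

Let $R\in\mathbf{SO}(3)$ be the attitude, $v$ the inertial velocity and $ge_3$ the known gravity vector. The model of [3] is $\dot R=R\omega^\times$, $\dot v=Ra+ge_3$, with output $R^\top\eta(v)$.

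We take $\omega$ and $a$ to be the IMU readings and assume that an ideal inner loop sets them to commanded values. The gyro, accelerometer and direction readings differ from the true quantities by independent isotropic white noises. There are no biases and no other sensors.

We may assume $\omega=0$. Indeed, let $\dot R_0=R_0\omega^\times$ with $R_0(0)=I_3$, and replace $R$, $a$ and the output by $RR_0^\top$, $R_0a$ and $R_0$ times the output. Rotations preserve isotropic noise, so the system becomes, in Itô form,

$$\begin{aligned}
dR&=\varepsilon\sigma_g\,d\Theta^\times R-\varepsilon^2\sigma_g^2R\,dt,\\
dv&=u\,dt+\varepsilon\sigma_a\,dW,\qquad u:=Ra+ge_3,\\
dy&=R^\top\eta(v)\,dt+\varepsilon\sigma_c\,dU .
\end{aligned}\tag{3}$$

Here $\Theta,W,U$ are independent standard Brownian motions in $\mathbb R^3$, and $\sigma_g,\sigma_a,\sigma_c>0$ are fixed. The initial state $R(0)=I_3$, $v(0)=v^\star$, $y(0)=0$ is known.

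**Definition 1.** A *controller* is a bounded progressively measurable functional $a$ of the path $y$. The functional and its bound may depend on $\varepsilon$ and $T$. An *observer* is any progressively measurable functional of $y$.

For each controller, (3) has a weak solution that is unique in law. This follows from Girsanov's theorem: the drift of $y$ is bounded, and once it is removed, $(R,v)$ is a measurable functional of the independent Brownian motions $\Theta$, $W$ and $y/(\varepsilon\sigma_c)$.

The task is to hold the velocity $v^\star$. Write $\langle\xi\rangle=\frac1T\mathbb E\int_0^T\xi\,dt$, fix $\lambda>0$, and define

$$J=\langle|v-v^\star|^2+\lambda|u|^2\rangle .$$

Unless stated otherwise, the course is level: $v^\star=Ve_1$ with $V>0$ fixed. Then $J=\mathcal S+\mathcal E$, where

$$\mathcal S=\langle(v_1-V)^2\rangle,\qquad\mathcal E=\langle|v_\perp|^2+\lambda|u|^2\rangle .$$

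The condition of [3] requires the window averages of $\pi_{\eta(v)}$ to exceed $\mu I_3$. Since $e_1^\top\pi_{\eta(v)}e_1=|v_\perp|^2/|v|^2$, the ratio $\mathcal E/V^2$ limits the excitation level $\mu$ available near cruise.

The results involve the constants

$$\sigma_\perp=\sqrt{\sigma_a^2+V^2\sigma_g^2},\qquad q=\frac{g\sigma_a\sigma_g}{\sigma_\perp},\qquad\Gamma=V\sigma_c+\sqrt\lambda\,\sigma_\perp,\qquad K=\sqrt{2q}\,(V\Gamma)^{3/2}.\tag{4}$$

## IV. Lower Bound for All Observers and Controllers

### A. Perturbations that preserve the measurements

We first change the state while keeping $y$, and therefore $a$, unchanged.

**Lemma 2.** Fix a controller and $\theta>0$. Let $\chi,\psi$ be adapted $\mathbb R^3$-valued processes on $[0,t]$ that vanish at $0$ and are Lipschitz with a deterministic constant. Define

$$Q=\exp(\theta\chi^\times),\quad\varpi^\times=Q^\top\dot Q,\quad R^\sharp=QR,\quad v^\sharp=Q(v+\theta\psi),$$

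and define $\gamma=(\gamma_g,\gamma_a,\gamma_c)$ by

$$\begin{aligned}
\varepsilon\sigma_g\gamma_g&=\varpi,\\
\varepsilon\sigma_a\gamma_a&=\varpi\times(v+\theta\psi)+\theta\dot\psi+g(I_3-Q^\top)e_3,\\
\varepsilon\sigma_c\gamma_c&=R^\top\big(\eta(v)-\eta(v+\theta\psi)\big).
\end{aligned}\tag{5}$$

With $B=(\Theta,W,U)$, the process $L$ of Lemma 1 is a martingale. The law of $(R^\sharp,v^\sharp,y)$ under $L_t\mathbb P$ is the law of $(R,v,y)$ under $\mathbb P$.

*Proof.* For fixed $\varepsilon$, we have $|\gamma|\le C(1+\sup_{[0,t]}|W|)$. Novikov's condition therefore holds on each interval of a fine enough partition, and $L$ is a martingale [15, Sec. 3.5]. By the theorems of Girsanov and Lévy,

$$d\Theta^\sharp=Q(d\Theta+\gamma_g\,ds),\quad dW^\sharp=Q(dW+\gamma_a\,ds),\quad dU^\sharp=dU+\gamma_c\,ds$$

define independent Brownian motions under $L_t\mathbb P$.

The process $Q$ has finite variation, $Qx^\times=(Qx)^\times Q$, and $R^{\sharp\top}\eta(v^\sharp)=R^\top\eta(v+\theta\psi)$. The product rule then shows that $(R^\sharp,v^\sharp,y)$ solves (3) with these Brownian motions and the same controller. Uniqueness in law concludes the proof. ∎

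### B. The trade-off between excitation and speed error

**Theorem 1.** Let $\beta$ and $T$ depend on $\varepsilon$, with $\beta\to0$, $\beta/\varepsilon^2\to\infty$ and $T\beta^{1/4}\to\infty$. Consider any controllers with $\mathcal E\le\beta$. Then:

1. If $\mathcal S=o(\beta^{1/4})$, every observer $\hat v_1$ satisfies $\langle(v_1-\hat v_1)^2\rangle\ge(K-o(1))\,\varepsilon^2\beta^{-3/4}$.
2. In all cases, $\mathcal S\ge(K-o(1))\,\varepsilon^2\beta^{-3/4}$.

*Proof of item 1.* Set $\tau=\beta^{-1/4}$ and $b=\sqrt{\beta\tau}=\tau^{-3/2}$. Fix $\vartheta>0$ and let $\theta=\vartheta\varepsilon/b$, which tends to zero. Fix $\varphi\in C^2((-\infty,0])$ with $\varphi(0)=1$ and support in some interval $[-l,0]$.

Choose $t$ uniformly in $[l\tau,T]$, independently of the noise. In this proof, probabilities and expectations include this choice. The $L^2$ norm $\|\cdot\|$ and all suprema refer to the window $[t-l\tau,t]$. Put $k(s)=\varphi((s-t)/\tau)$. For every nonnegative process $\xi$, Fubini's theorem gives

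$$\mathbb E\int_{t-l\tau}^tk^2\xi\,ds\le\frac{T}{T-l\tau}\,\tau\,\langle\xi\rangle\int\varphi^2 .\tag{6}$$

The same bound holds with $k$ replaced by $1$ and $\int\varphi^2$ by $l$.

*Step 1: the motion in the window.* Let $dn=-n\,ds+\varepsilon\sigma_adW$ with $n(0)=0$, and set $m=v-v^\star-n$. Then $\dot m=u+n$. Summing second moments over unit intervals shows that $\|n\|$ and $\sup|n|$ are $O_P(\varepsilon\sqrt\tau)=o_P(b)$. By (6),

$$\|v_\perp\|+\|u\|+\|m_\perp\|+\|\dot m\|=O_P(b),\qquad\|m\|^2=O_P\big(\tau(\mathcal S+\beta)\big)=o_P(1).$$

On an interval of length at least one, $\sup|m|^2\le2(\|m\|^2+\|\dot m\|^2)$. Hence $\sup|m|$ and $\sup|v-v^\star|$ are $o_P(1)$.

*Step 2: the perturbation.* Let $f=\sqrt\lambda\,\sigma_\perp/\Gamma$, so that $1-f=V\sigma_c/\Gamma$. Define

$$\chi=-\frac{\dot k}{g}e_2+\frac{f\sigma_g^2}{\sigma_\perp^2}\,k\,m\times e_1,\qquad\psi=\psi_1e_1+\frac fV\,k\,m_\perp,\qquad\psi_1(s)=-g\int_0^s\chi_2 .\tag{7}$$

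The first term of $\chi$ is a slow pitch error, which turns gravity into a speed error. The terms in $m$ distribute the effect of the maneuver among the three sensors.

To meet the Lipschitz hypothesis of Lemma 2, freeze $m$ in (7) when $|W|$ first reaches a level so large that this happens before $T$ with probability at most $\varepsilon$. This changes none of the estimates in probability below.

Step 1 gives

$$\sup|\chi|=o_P(1),\qquad\big\||\chi|^2\big\|=O_P(b),\qquad\sup|\psi_1-k|\le C\sqrt\tau\,\|m_\perp\|=o_P(1).$$

*Step 3: its information.* In (8) and (9), the remainders are measured in $\|\cdot\|$. Since $|\varpi-\theta\dot\chi|\le\theta^2|\chi||\dot\chi|$, $\dot k=O(1/\tau)$ and $\|\ddot k\|=O(b)$, we have

$$\frac{\varepsilon\sigma_g}{\theta}\gamma_g=-\frac{\ddot k}{g}e_2+\frac{f\sigma_g^2}{\sigma_\perp^2}\,k\,u\times e_1+o_P(b).\tag{8}$$

Because $\chi_1=0$,

$$g(I_3-Q^\top)e_3=\theta g\chi_2e_1+O(\theta^2|\chi|^2).$$

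The leading term cancels $\theta\dot\psi_1e_1$ in (5). Using (8) and $\sup|v+\theta\psi-Ve_1|=o_P(1)$, we obtain

$$\frac{\varepsilon\sigma_a}{\theta}\gamma_a=\frac{V\ddot k}{g}e_3+\frac{f\sigma_a^2}{V\sigma_\perp^2}\,k\,u_\perp+o_P(b).\tag{9}$$

For the camera term, apply (1) to $v+\theta\psi$ and $(1+\theta\psi_1/v_1)v$. Both vectors have norm $V+o_P(1)$, uniformly in the window. With probability tending to one, the second has direction $\eta(v)$. Their difference is $\theta(fkm_\perp/V-\psi_1v_\perp/v_1)$. Thus

$$\frac{\varepsilon\sigma_c}{\theta}\|\gamma_c\|\le\frac{1-f}{V^2}\|kv_\perp\|+o_P(b).\tag{10}$$

Since $u\times e_1=(0,u_3,-u_2)^\top$, the cross terms that (8) and (9) contribute to $|\gamma_g|^2+|\gamma_a|^2$ cancel. By (4) and the choice of $f$,

$$\mathcal I\le\frac{\vartheta^2}{b^2}\int_{t-l\tau}^t\Big(\frac{\ddot k^2}{q^2}+\frac{k^2(|v_\perp|^2+\lambda|u_\perp|^2)}{V^2\Gamma^2}\Big)ds+o_P(1).$$

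Inequality (6) and $\mathcal E\le\beta$ now give

$$\mathbb E[\mathcal I\wedge1]\le\vartheta^2\Lambda+o(1),\qquad\Lambda:=\int_{-\infty}^0\Big(\frac{\varphi''^2}{q^2}+\frac{\varphi^2}{V^2\Gamma^2}\Big).\tag{11}$$

*Step 4: the error.* Let

$$Z=\frac b\varepsilon\big(v_1(t)-\hat v_1(t)\big),\qquad Z^\sharp=\frac b\varepsilon\big(v_1^\sharp(t)-\hat v_1(t)\big).$$

Step 2 and $k(t)=1$ give $Z^\sharp-Z=\vartheta+o_P(1)$. It suffices to consider subsequences along which $\mathbb EZ^2$ has a finite limit $A$. For $M>\vartheta$, Chebyshev's inequality yields

$$\liminf\mathbb E[G(Z^\sharp)-G(Z)]\ge\vartheta\big(1-A/(M-\vartheta)^2\big).$$

By Lemma 2, inequality (2) holds for each $t$. Average it over $t$, take $c=\vartheta\Lambda$, and use (11):

$$1-\frac{A}{(M-\vartheta)^2}\le\frac12+2\vartheta\Lambda M+\frac12\Lambda A\,e^{\vartheta\Lambda M}.$$

The number $A$ does not depend on $\vartheta$ or $M$. Letting $\vartheta\to0$ and then $M\to\infty$ gives $A\ge1/\Lambda$. Since

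$$\mathbb EZ^2\le(1+o(1))\,\varepsilon^{-2}\beta^{3/4}\langle(v_1-\hat v_1)^2\rangle,$$

item 1 holds with $1/\Lambda$ in place of $K$.

Finally, consider $\varphi(s)=e^{\nu_0s}\cos\nu_0s$ with $2\nu_0^2=q/(V\Gamma)$. Then $\varphi''=-2\nu_0^2e^{\nu_0s}\sin\nu_0s$ and

$$\Lambda=\frac1{2\nu_0V^2\Gamma^2}=\frac1K .$$

Smooth cutoffs of this function are admissible profiles and approach this value.

*Proof of item 2.* Along any subsequence with $\mathcal S\le K\varepsilon^2\beta^{-3/4}$, we have $\mathcal S=o(\beta^{1/4})$. Apply item 1 with $\hat v_1=V$. ∎

## V. Observer and Maneuver Design

### A. Body-frame linearization

As in [3], we estimate the body-frame velocity $w=R^\top v$ and gravity $z=gR^\top e_3$. The processes $\bar\Theta=\int R^\top d\Theta$, $\bar W=\int R^\top dW$ and $U$ are independent Brownian motions. Define

$$z^\circ=ge_3-\varepsilon\sigma_gg\,\bar\Theta\times e_3,\qquad N=\sigma_a\bar W-\sigma_g\bar\Theta\times v^\star .$$

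**Lemma 3.** Let $v^\star$ be any fixed vector and $T=\varepsilon^{-p}$ with $0<p<2$. Let $t_*\le T$ be a stopping time such that $|w-v^\star|\le\Delta$ on $[0,t_*]$, where $\Delta\le1$ is deterministic. There is a process $w^\circ$ with $w^\circ(0)=v^\star$ such that, on $[0,t_*]$,

$$dw^\circ=\big(a+z^\circ+O_\prec(\varepsilon^2T)\big)dt+\varepsilon\,dN,$$

$$R-I_3\prec\varepsilon\sqrt T,\qquad z-z^\circ\prec\varepsilon^2T,\qquad w-w^\circ\prec\varepsilon\Delta\sqrt T .$$

Moreover, $\mathbb E\sup_{[0,T]}|R-I_3|^2=O(\varepsilon^2T)$.

*Proof.* Itô's formula gives

$$\begin{aligned}
dw&=(a+z-\varepsilon^2\sigma_g^2w)\,dt+\varepsilon\sigma_a\,d\bar W-\varepsilon\sigma_g\,d\bar\Theta\times w,\\
dz&=-\varepsilon^2\sigma_g^2z\,dt-\varepsilon\sigma_g\,d\bar\Theta\times z .
\end{aligned}$$

Set $w^\circ=w+\varepsilon\sigma_g\int d\bar\Theta\times(w-v^\star)$. By the Burkholder–Davis–Gundy inequality, $\sup|R-I_3|$ is $O(\varepsilon\sqrt T)$ in every $L^n(\mathbb P)$, and hence so is $\sup|z-ge_3|$. A second application bounds $\sup|z-z^\circ|$ by $O(\varepsilon^2T)$ and $\sup_{[0,t_*]}|w-w^\circ|$ by $O(\varepsilon\Delta\sqrt T)$ in every $L^n(\mathbb P)$. Markov's inequality concludes the proof. ∎

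### B. Design for level flight

Fix $\beta_0>0$ and put $\delta=\varepsilon^{4/7}$, so that $\varepsilon=\delta^{7/4}$. Define

$$k_0=\frac{\sigma_\perp}{V\sigma_c},\qquad c_0=\frac{gV\sigma_g^2}{\sigma_\perp^2},\qquad\omega_*^2=\frac{k_0}{\sqrt\lambda},\qquad\alpha=\frac{\sqrt{\beta_0}\,\delta}{V\sqrt{1+\lambda\omega_*^2}} .$$

The reference velocity oscillates vertically:

$$w_d=V(e_1+\alpha r e_3),\qquad r(t)=\sqrt2\sin\omega_*t .\tag{12}$$

Let $\Upsilon$ be the periodic solution of $\dot\Upsilon=k_0(r-\Upsilon)$. Then $\Upsilon-r=h\varrho$, where $h=\omega_*/\sqrt{\omega_*^2+k_0^2}$ and $\varrho$ is a sinusoid of mean square one. Set

$$\iota=\frac{\alpha h}{V\sigma_c}=\frac{\sqrt{\beta_0}\,\delta}{V\Gamma},\qquad\nu=\sqrt{q\iota/2},\qquad\ell=\frac{2\nu\varrho}{\alpha h},\qquad\ell_3=k_0+\alpha\Upsilon\ell .\tag{13}$$

The second expression for $\iota$ follows from $(V^2\sigma_c^2+\sigma_\perp^2/\omega_*^2)(1+\lambda\omega_*^2)=\Gamma^2$. Note that $\nu\asymp\delta^{1/2}$, $\ell=O(\delta^{-1/2})$ and $\ell_3=O(1)$.

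The innovations are

$$dY_2=V\,dy_2-\hat w_2\,dt,\qquad dY_3=V\,dy_3-\big(\hat w_3-\alpha r(\hat w_1-V)\big)dt .$$

Starting from $\hat w(0)=v^\star$ and $\hat z(0)=ge_3$, the observer and the control are

$$\begin{aligned}
d\hat w&=(a+\hat z)\,dt+e_2\,dY_2+(\ell e_1+\ell_3e_3)\,dY_3,\\
d\hat z&=e_2\,dY_2+(\nu\ell-c_0\ell_3)e_1\,dY_3,\\
a&=\operatorname{sat}\big(\dot w_d-\hat z-(\hat w-w_d)\big),
\end{aligned}\tag{14}$$

where $\operatorname{sat}$ is the projection onto the ball of radius $2g$. The gains are smooth and deterministic, and the drift is Lipschitz. Thus (14) defines a controller in the sense of Definition 1.

We first study the Gaussian system that will govern the speed error. We have $z_1^\circ=-\varepsilon g\sigma_g\bar\Theta_2$ and $N_3=\sigma_a\bar W_3+V\sigma_g\bar\Theta_2$. Computing covariances gives

$$z_1^\circ+\varepsilon c_0N_3=\varepsilon q\,\Xi,$$

where $\Xi$ is a standard Brownian motion independent of $(N_3,U_3)$. With zero initial conditions, define $\zeta^0$, $Y^0$ and $X^0\in\mathbb R^2$ by

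$$\begin{aligned}
dY^0&=\zeta^0dt+\varepsilon V\sigma_c\,dU_3,\qquad d\zeta^0=\varepsilon\,dN_3-k_0\,dY^0,\\
dX^0&=\nu FX^0dt-\ell\begin{bmatrix}1\\1\end{bmatrix}dY^0+\frac{\varepsilon q}{\nu}\begin{bmatrix}0\\1\end{bmatrix}d\Xi,\qquad F=\begin{bmatrix}-2\varrho^2&1\\-2\varrho^2&0\end{bmatrix}.
\end{aligned}\tag{15}$$

**Lemma 4.** For small $\varepsilon$, the transition matrix of $\nu F$ satisfies $|\Phi(t,s)|\le Ce^{-\nu(t-s)/2}$ for $t\ge s$. Uniformly in $t$, we have $\mathbb E|\zeta^0|^2=O(\varepsilon^2)$, $\mathbb E|X^0|^2=O(\delta^2)$ and

$$\mathbb E(X_1^0)^2\le\big(K\beta_0^{-3/4}+o(1)\big)\delta^2 .$$

*Proof.* The mean $\bar F$ of $F$ has eigenvalues $-1\pm i$. Let $P$ be a periodic primitive of $F-\bar F$. The change of variables with matrix $I_2+\nu P$ transforms $\nu F$ into $\nu\bar F+O(\nu^2)$. Gronwall's inequality gives

$$|\Phi(t,s)-e^{\nu\bar F(t-s)}|\le C\nu e^{-\nu(t-s)/2}.$$

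The process $\zeta^0$ is an Ornstein–Uhlenbeck process with variance $O(\varepsilon^2)$. The transfer functions from the two unit white noises to $\dot Y^0$ are $\varepsilon\sigma_\perp/(s+k_0)$ and $\varepsilon V\sigma_cs/(s+k_0)$. On the imaginary axis, their squared moduli sum to $(\varepsilon V\sigma_c)^2$. By Plancherel's theorem,

$$\mathbb E\Big(\int\xi\,dY^0\Big)^2\le(\varepsilon V\sigma_c)^2\int\xi^2$$

for every deterministic $\xi$. Also, $Y^0$ is independent of $\Xi$.

By (13), $\varepsilon V\sigma_c\ell=2\varepsilon\nu\varrho/\iota$ and $\varepsilon q/\nu=2\varepsilon\nu/\iota$. Hence $\mathbb E|X^0|^2=O(\varepsilon^2\nu/\iota^2)=O(\delta^2)$. The first row of $e^{\bar Fs}$ is $e^{-s}(\cos s-\sin s,\ \sin s)$, so

$$\mathbb E(X_1^0)^2\le\Big(\frac{2\varepsilon\nu}{\iota}\Big)^2\Big[\int_0^\infty e^{-2\nu s}\big(\varrho^2(t-s)\cos^2\nu s+\sin^2\nu s\big)ds+O(1)\Big].$$

Integration by parts replaces $\varrho^2$ by its mean with an error $O(1)$. The bracket is therefore $1/(2\nu)+O(1)$. Finally,

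$$2\nu\varepsilon^2/\iota^2=\sqrt{2q}\,\varepsilon^2\iota^{-3/2}=K\beta_0^{-3/4}\delta^2 .\qquad∎$$

**Theorem 2.** Let $T=\varepsilon^{-p}$ with $0<p<6/7$, and fix $\beta_0>0$. Applied to the nonlinear system (3), the controller (14) satisfies

$$\mathcal E=(\beta_0+o(1))\,\varepsilon^{8/7},\qquad\mathcal S\le\big(K\beta_0^{-3/4}+o(1)\big)\,\varepsilon^{8/7}.$$

*Proof.* Since $p<6/7$, we can choose $0<\kappa\le1/8$ with $\varepsilon\sqrt T\le\delta^{1+2\kappa}$. Put $D=\delta^{2+\kappa}$. Let $t_*$ be the first time at which

- $|w-v^\star|=\delta^{1-\kappa}$, or
- $|(w-w_d)_\perp|=\delta^{3/2}$, or
- the argument of $\operatorname{sat}$ has norm $2g$.

Set $t_*=T$ if none of these occurs earlier. Steps 1 to 3 take place on $[0,t_*]$.

*Step 1: error equations.* Taylor's formula gives

$$V\eta(w)_\perp=w_\perp\Big(1-\frac{w_1-V}{V}\Big)+O(|w-v^\star|^3).$$

By Lemma 3 with $\Delta=\delta^{1-\kappa}$ and the definition of $t_*$,

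$$V\eta(w)_\perp=w_\perp^\circ-\alpha r(w_1^\circ-V)e_3+O_\prec(D).$$

Let $\tilde w=w^\circ-\hat w$ and $\tilde z=z^\circ-\hat z$. Then $\tilde z_3=0$. The pair $(\tilde w_2,\tilde z_2)$ obeys a linear system with the Hurwitz matrix $\left[\begin{smallmatrix}-1&1\\-1&0\end{smallmatrix}\right]$. It is driven by white noise of amplitude $O(\varepsilon)$ and by inputs $O_\prec(D)$. Hence $(\tilde w_2,\tilde z_2)\prec\varepsilon$.

For the remaining errors, use the coordinates

$$X=\big(\tilde w_1,\ (\tilde z_1+c_0\tilde w_3)/\nu\big),\qquad\zeta=\tilde w_3-\alpha\Upsilon\tilde w_1 .$$

Then $\tilde z_1=\nu X_2-c_0\zeta-c_0\alpha\Upsilon X_1$. Using $\dot\Upsilon=-k_0h\varrho$, we obtain

$$\begin{aligned}
dY_3&=\big(\zeta+\alpha h\varrho X_1+O_\prec(D)\big)dt+\varepsilon V\sigma_c\,dU_3,\\
dX_1&=\big(\tilde z_1+O_\prec(D)\big)dt+\varepsilon\,dN_1-\ell\,dY_3,\\
dX_2&=O_\prec(D/\nu)\,dt+(\varepsilon q/\nu)\,d\Xi-\ell\,dY_3,\\
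d\zeta&=\varepsilon\,dN_3-k_0(\zeta\,dt+\varepsilon V\sigma_c\,dU_3)-\alpha\Upsilon(\tilde z_1\,dt+\varepsilon\,dN_1)+O_\prec(D)\,dt .
\end{aligned}\tag{16}$$

*Step 2: comparison with (15).* Lemma 4 gives $X^0\prec\delta$ and $\zeta^0\prec\varepsilon$. Let $\mathcal X=\sup|X-X^0|$ and $\mathcal Z=\sup|\zeta-\zeta^0|$. Subtract (15) from (16) and apply variation of constants, with kernels $e^{-k_0(t-s)}$ and $\Phi(t,s)$. This yields

$$\begin{aligned}
\mathcal Z&\le C\alpha(\nu\mathcal X+\mathcal Z)+O_\prec(\alpha\nu\delta+\alpha\varepsilon+D),\\
\mathcal X&\le C(\mathcal Z/\delta+\nu\mathcal X)+O_\prec(\varepsilon/\nu+\alpha\delta/\nu+D/\delta).
\end{aligned}$$

The two Gaussian integrals against $dN_1$ are included in the remainders, being $O_\prec(\alpha\varepsilon)$ and $O_\prec(\varepsilon/\sqrt\nu)$ respectively.

The remainders are $O_\prec(D)$ and $O_\prec(D/\delta)$. Since $\alpha$, $\nu$ and $\alpha\nu/\delta$ tend to zero, the terms in $\mathcal X$ and $\mathcal Z$ on the right can be absorbed. Thus $\mathcal Z\prec D$ and $\mathcal X\prec\delta^{1+\kappa}$. In particular, $\tilde w_3\prec\varepsilon$ and $\tilde z_1\prec\delta^{3/2}$, and the drifts of $Y_2$ and $Y_3$ are $O_\prec(\varepsilon)$.

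*Step 3: tracking.* The difference $x=\hat w-w_d$ satisfies

$$dx=-x\,dt+e_2\,dY_2+(\ell e_1+\ell_3e_3)\,dY_3 .$$

Therefore $x_1\prec\varepsilon\delta^{-1/2}=\delta^{5/4}$ and $x_\perp\prec\varepsilon$. We conclude that

$$w_1-V=X_1^0+O_\prec(\delta^{1+\kappa}),\qquad(w-w_d)_\perp\prec\delta^{7/4},\qquad a+z=\dot w_d+O_\prec(\delta^{5/4}).\tag{17}$$

*Step 4: the cost.* Since $|z|=g$, the bounds (17) exclude all three stopping conditions, except on an event of probability $O(\varepsilon^n)$ for every $n$. So (17) holds on $[0,T]$.

Events of such small probability contribute $o(\delta^2)$ to the cost. This follows from the Cauchy–Schwarz inequality, because $|u|\le3g$ and $|v-v^\star|\le3gT+\varepsilon\sigma_a|W|$ always hold.

By Lemma 3, $v=w+O_\prec(\delta^{1+2\kappa})$. Also $|u|=|a+z|$. Hence

$$\mathcal S=\langle(X_1^0)^2\rangle+o(\delta^2),\qquad\mathcal E=V^2\alpha^2(1+\lambda\omega_*^2)+o(\delta^2).$$

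Lemma 4 and the definition of $\alpha$ complete the proof. ∎

### C. The optimal cost

**Theorem 3.** Consider system (3) in level flight, with $T=\varepsilon^{-p}$ and $2/7<p<6/7$. The infimum of $J$ over all controllers satisfies

$$\lim_{\varepsilon\to0}\ \varepsilon^{-8/7}\inf J=\frac73\Big(\frac{3K}{4}\Big)^{4/7}.\tag{18}$$

The controller (14) with $\beta_0=(3K/4)^{4/7}$ attains this limit. The lower bound holds for every $p>2/7$.

*Proof.* The function $\beta_0\mapsto\beta_0+K\beta_0^{-3/4}$ is minimal at $(3K/4)^{4/7}$, and its minimum $C_*$ is the right-hand side of (18). Theorem 2 therefore gives the upper bound.

For the lower bound, take any controllers and a subsequence along which $\varepsilon^{-8/7}J$ has a finite limit and $\varepsilon^{-8/7}\mathcal E\to\beta_1\ge0$. For any $\beta_2>\beta_1$, Theorem 1 applies with $\beta=\beta_2\varepsilon^{8/7}$, since $p>2/7$. It gives

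$$\lim\varepsilon^{-8/7}J\ge\beta_1+K\beta_2^{-3/4}\ge C_*-(\beta_2-\beta_1).$$

Let $\beta_2\downarrow\beta_1$. ∎

**Remark 1.** The optimal design spends $3/7$ of its cost on excitation and $4/7$ on speed error. Over one period, its reference (12) satisfies the excitation condition of [3] with level $\mu=\alpha^2(1+o(1))$, which is of order $\varepsilon^{8/7}$.

**Remark 2.** The threshold $p=2/7$ cannot be lowered. The constant command $a=-ge_3$ gives $J=O(\varepsilon^2T^3)$, which is $o(\varepsilon^{8/7})$ for $0<p<2/7$. At $p=6/7$, the variance of the gyro heading drift, of order $\varepsilon^2T$, reaches the order of the optimal cost. We make no sharpness claim for $p\ge6/7$.

### D. Climbing and descending courses

The norm of gravity is known, a fact also exploited in [1]. On a course that is not level, this determines the along-track gravity error from the lateral ones to first order.

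**Proposition 1.** Let $v^\star=Ve$, where $e$ is a fixed unit vector with $e^\top e_3\ne0$. Let $T=\varepsilon^{-p}$ with $0<p<2/3$. A time-invariant controller with no probing signal achieves $J=O(\varepsilon^2T)=o(\varepsilon^{8/7})$.

*Proof.* Let $H=I_3-ee_3^\top/(e^\top e_3)$. Its range is $e_3^\perp$, it satisfies $\pi_eH=\pi_e$, and $H\pi_e$ is the identity on $e_3^\perp$. Starting from $(\hat w,\hat z)=(v^\star,ge_3)$, use

$$dY=\pi_e(V\,dy-\hat w\,dt),\quad d\hat w=(a+\hat z)\,dt+dY,\quad d\hat z=H\,dY,\quad a=\operatorname{sat}(v^\star-\hat w-\hat z).$$

Choose $\kappa>0$ with $2\kappa<1-3p/2$. Stop when $|w-v^\star|$ reaches $\Delta=\varepsilon^{1-\kappa}\sqrt T$ or when saturation begins. Up to that time, Lemma 3 gives $V\pi_e\eta(w)=\pi_ew^\circ+O_\prec(\Delta^2)$.

Define $\tilde w$ and $\tilde z$ as before. Since $\tilde z\in e_3^\perp$, we have $\tilde z=H\pi_e\tilde z$. The pair $(\pi_e\tilde w,\pi_e\tilde z)$ has the Hurwitz matrix $\left[\begin{smallmatrix}-1&1\\-1&0\end{smallmatrix}\right]\otimes I_2$. It drives $\hat w-v^\star$ through a stable first-order system. The inputs of this cascade are white noise of amplitude $O(\varepsilon)$ and terms $O_\prec(\Delta^2)$. The remaining error satisfies

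$$d(e^\top\tilde w)=\big(e^\top H\pi_e\tilde z+O_\prec(\Delta^2)\big)dt+\varepsilon e^\top dN .$$

It follows that $w-v^\star$ and $a+z$ are centered Gaussian processes of variance $O(\varepsilon^2T)$, up to remainders $O_\prec(T\Delta^2)$. Here $T\Delta^2=\varepsilon^{1-3p/2-2\kappa}\,\varepsilon\sqrt T$, and the first exponent is positive. As in Step 4 of Theorem 2, stopping has negligible probability and negligible cost. The bound $\mathbb E\sup|R-I_3|^2=O(\varepsilon^2T)$ transfers the estimate to the inertial frame. ∎

## VI. Numerical Illustration

The figures below evaluate the leading-order formulas. They are not simulation results or finite-noise guarantees. Take $V=5$ m/s, $\lambda=1\ \mathrm s^2$, $g=9.81\ \mathrm{m/s^2}$, and

$$\varepsilon\sigma_a=2\times10^{-3}\ \mathrm{m/s^{3/2}},\qquad\varepsilon\sigma_g=2\times10^{-4}\ \mathrm{rad/s^{1/2}},\qquad\varepsilon\sigma_c=10^{-3}\ \mathrm{rad\,s^{1/2}} .$$

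| Quantity | Value |
|---|---|
| Period $2\pi/\omega_*$ of the maneuver | 9.4 s |
| Amplitude in height | 0.17 m |
| Excitation level $\alpha^2$ | $2.7\times10^{-4}$ |
| Root-mean-square speed error | 0.11 m/s |
| Observer time constant $1/\nu$ | 20 s |

The heading-drift term $V^2\varepsilon^2\sigma_g^2T/2$ reaches the optimal cost after about 13 hours. For these sensors, the regime of Theorem 3 corresponds to flights much longer than 20 seconds and much shorter than 13 hours.

## VII. Conclusions

We quantified the excitation needed for straight and level flight with an IMU and a velocity-direction measurement under small white noise. For horizons $\varepsilon^{-p}$ with $2/7<p<6/7$, the optimal cost is given by (18). A vertical sinusoid and a periodic velocity–gravity observer attain it, and no nonlinear observer or adaptive maneuver improves its leading constant. For $p<2/3$, every fixed climbing or descending course has a cost of smaller order.

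The analysis assumes a known initial state and an ideal inner loop. It does not cover IMU biases, magnetometers, or estimators that extract more from the images than the velocity direction. The corresponding laws for those settings are left for future work.

## References

[1] A. Martinelli, "Closed-form solution of visual-inertial structure from motion," *Int. J. Computer Vision*, vol. 106, no. 2, 2014.

[2] J. Hernandez, K. Tsotsos, and S. Soatto, "Observability, identifiability and sensitivity of vision-aided inertial navigation," arXiv:1311.7434.

[3] T. Bouazza, S. Berkane, M.-D. Hua, and T. Hamel, "Observer design for optical flow-based visual-inertial odometry with almost-global convergence," arXiv:2508.21163, 2025.

[4] T. Hamel and C. Samson, "Position estimation from direction or range measurements," *Automatica*, vol. 82, 2017.

[5] T. Bouazza, S. Berkane, and T. Hamel, "A geometric observer for visual-inertial odometry using optical-flow constraints," arXiv:2611.20098, 2026.

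[6] H. Hailu, B. Gebregziabher, S. Gudipudi, and M. Bhatta, "Quantifying motion excitation for metric scale observability in monocular visual-inertial odometry," arXiv:2603.26740, 2026.

[7] A. Kunapareddy and N. J. Cowan, "Recovering observability via active sensing," *American Control Conf.*, 2018.

[8] D. Biswas, E. D. Sontag, and N. J. Cowan, "An exact active sensing strategy for a class of bio-inspired systems," *European J. Control*, 2025.

[9] G. C. H. E. de Croon et al., "Accommodating unobservability to control flight attitude with optic flow," *Nature*, vol. 610, 2022.

[10] K. J. Åström and A. Helmersson, "Dual control of an integrator with unknown gain," *Computers & Mathematics with Applications*, vol. 12A, 1986.

[11] I. Ziemann and H. Sandberg, "Regret lower bounds for learning linear quadratic Gaussian systems," *IEEE Trans. Automatic Control*, vol. 70, 2025.

[12] "Information-exploration trade-off under identification: Sharp regret constants and probe-variance caps," arXiv:2612.11287, 2026.

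[13] B. Z. Bobrovsky and M. Zakai, "A lower bound on the estimation error for certain diffusion processes," *IEEE Trans. Information Theory*, vol. 22, no. 1, 1976.

[14] Q. Zhang, "Adaptive observer for multiple-input-multiple-output (MIMO) linear time-varying systems," *IEEE Trans. Automatic Control*, vol. 47, no. 3, 2002.

[15] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.
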